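\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pos}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\minimize}{minimize}

\begin{document}

\title{The cut complexity of static and dynamic aggregation\\ in L-shaped algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many optimality cuts an L-shaped algorithm needs, in the worst case over the first-stage cost, to reach a tolerance $\eps$. For two-stage programs with random right-hand side and a technology matrix of rank $d$, we give a dynamic aggregation scheme that stops after $O(\eps^{-d/(d+1)})$ cuts in total. The bound holds for any number of scenarios, any distribution and any compact first stage, including a mixed-integer one. The multi-cut algorithm can need this many \emph{iterations}. We then show that changing the partition is essential. For every sampled problem that satisfies simple regularity conditions, the best possible exponent of $1/\eps$ is $d/2$ for single cuts, an explicit number $\sigma_d\sim\sqrt{d/2}$ for static partitions of a large sample, and $d/(d+1)$ for dynamic partitions. Nested partitions also have an exponent that grows with $d$. With $N=\eps^{-2}$ scenarios and $d\ge 10$, every static scheme needs $N$ cuts up to logarithmic factors, while the dynamic scheme needs $o(\sqrt N)$.
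\end{abstract}

\section{Introduction}
\label{sec:intro}

The L-shaped algorithm~\cite{vsw} solves a two-stage stochastic program by collecting cutting planes from scenario subproblems in a master problem. An implementation must decide how to combine these planes. The single-cut algorithm sums them, which keeps the master small but loses information. The multi-cut algorithm~\cite{bl} keeps them apart, at the price of one row per scenario and iteration. A static scheme sums them over the blocks of a fixed partition of the scenarios.

Biel and Johansson~\cite{bj} introduced a master problem in which the partition may change arbitrarily between iterations, while all earlier cuts stay valid. Their goal was to combine the iteration count of the multi-cut algorithm with a small master. Their worst-case bound for such dynamic schemes is, however, generally weaker than their static bound, and in their experiments the purely dynamic heuristics lost to a static partition. This leaves a basic question: can dynamic aggregation achieve anything that a well-chosen static partition cannot?

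We answer this question with matching upper and lower bounds. Let $d$ be the rank of the technology matrix. The number of cuts needed to reach a tolerance $\eps$ grows as a power of $1/\eps$, with the exponents in Table~\ref{tab:exp}. The static exponent is unbounded in $d$, even when the partition is chosen with full knowledge of the problem. The dynamic exponent is below one in every dimension. It is attained by an explicit scheme, without regularization, that forms only polylogarithmically many aggregates in each iteration. We know of no earlier separation between static and dynamic aggregation. The results concern the dependence on $\eps$ and on the number of scenarios for a fixed recourse structure, and we discuss their limits in Section~\ref{sec:disc}.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|ccccc|}
\hline
\textbf{Aggregation} & \textbf{Exponent} & $d=1$ & $d=2$ & $d=3$ & $d=10$ & $d=100$\\
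\hline
Single-cut & $d/2$ & 0.5 & 1 & 1.5 & 5 & 50\\
Best static & $\min_{1\le k\le d}\bigl(\frac{d}{2k}+\frac{k-1}{4}\bigr)$ & 0.5 & 0.75 & 1 & 2 & 6.82\\
Best dynamic & $d/(d+1)$ & 0.5 & 0.67 & 0.75 & 0.91 & 0.99\\
\hline
\end{tabular}
\caption{Optimal exponent of $1/\eps$ in the number of cuts for large samples (Theorem~\ref{thm:main}). The first row is the classical exponent of polyhedral approximation.}
\label{tab:exp}
\end{table}

Section~\ref{sec:setting} defines the algorithm and its cut complexity, and Section~\ref{sec:review} reviews earlier work in that notation. Section~\ref{sec:multi} presents the dynamic scheme and its guarantees. Section~\ref{sec:opt} gives the optimal bounds for each type of aggregation, and Section~\ref{sec:disc} concludes. The longer proofs are in the appendices.

\section{Cut complexity of L-shaped algorithms}
\label{sec:setting}

The problems we study are
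\begin{equation}\label{eq:sp}
\minimize_{x\in X}\; f(x)+Q(x),\qquad Q=\sum_{s=1}^N\pi_sQ_s,\qquad
Q_s(x)=\min\{q^\top y : Wy=h_s-Tx,\ y\ge0\}.
\end{equation}
The $\pi_s$ are probabilities, $X$ is compact and $f$ is continuous. Neither $X$ nor $f$ has to be convex. We assume that $W$ has full row rank and that each $Q_s$ is finite on $X$. We write $d=\operatorname{rank}T\ge1$. Let $\Lambda=\{\lambda: W^\top\lambda\le q\}$ and let $\bar\Lambda$ be its set of vertices, so that
\[
Q_s(x)=\max_{\lambda\in\bar\Lambda}\lambda^\top(h_s-Tx),\qquad x\in X.
\]
For a set $S$ of scenarios, put $\pi(S)=\sum_{s\in S}\pi_s$ and $Q_S=\sum_{s\in S}\pi_sQ_s$.

\subsection{The algorithm}

A \emph{cut} consists of a non-empty set $S$, called its \emph{aggregate}, and multipliers $\lambda_s\in\Lambda$ for $s\in S$. It is the inequality
\begin{equation}\label{eq:cut}
\sum_{s\in S}\theta_s\ \ge\ \sum_{s\in S}\pi_s\lambda_s^\top(h_s-Tx).
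\end{equation}
As in~\cite{bj}, the master problem minimizes $f(x)+\sum_s\theta_s$ over $x\in X$ and $\theta\in\mathbb R^N$, subject to the cuts collected so far.

\begin{definition}
An \emph{aggregation scheme} chooses, in each iteration, a partition of the scenarios into aggregates $S$ and tolerances $\tau_S\ge0$ with $\sum_S\tau_S\le\eps$. It is \emph{static} if the partition never changes, and \emph{single-cut} if there is always just one aggregate. A general scheme is called \emph{dynamic}.
\end{definition}

Iteration $0$ solves the subproblems at an arbitrary $x_0\in X$ and adds the cuts of all aggregates, which makes the master bounded. Iteration $k\ge1$ computes an optimal solution $(x_k,\theta^k)$ of the master and an optimal vertex $\lambda_s$ for each subproblem at $x_k$. It adds the cut of each aggregate $S$ with
\[
Q_S(x_k)-\sum_{s\in S}\theta^k_s>\tau_S .
\]
If there is no such aggregate, the algorithm stops. The objective value of $x_k$ then exceeds the lower bound from the master by at most $\eps$.

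\subsection{Cut complexity}

The number of cuts in the final master is used in~\cite{bj} as an empirical measure of performance. We study its worst-case counterpart.

\begin{definition}
Fix $X$ and the second stage. The \emph{cut complexity} of a class of schemes is the least $R$ such that some scheme in the class adds at most $R$ cuts for every $f$, whichever optimal solutions the solvers return. For the three classes above we denote it by $R_{\rm single}(\eps)$, $R_{\rm static}(\eps)$ and $R_{\rm dyn}(\eps)$.
\end{definition}

Our upper bounds rest on a pigeonhole argument.

\begin{lemma}\label{lem:label}
Suppose that each aggregate receives a label from a finite set $\mathcal L$, with the following properties. Aggregates with the same label are the same set. If $S$ in iteration $k$ has a label that occurred earlier, then the right-hand side of the earlier cut is at least $Q_S(x_k)-\tau_S$ at $x_k$. Then the algorithm adds at most $|\mathcal L|$ cuts and solves at most $|\mathcal L|$ master problems.
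\end{lemma}
\begin{proof}
Once a cut with a given label is in the master, no later cut with that label is violated by more than its tolerance. Every iteration but the last adds a cut.
\end{proof}

Our lower bounds are statements about arbitrary sets of cuts.

\begin{definition}
The \emph{model} of a finite set of cuts is $\check Q(x)=\inf\{\sum_s\theta_s : (x,\theta)\text{ satisfies the cuts}\}$. The set is \emph{$\eps$-accurate} if $Q-\check Q\le\eps$ on $X$. It is \emph{static} if its aggregates are blocks of one partition.
\end{definition}

For the cost $f=-Q$, a master certifies a gap of at most $\eps$ only if its cuts are $\eps$-accurate. A lower bound on the size of $\eps$-accurate sets therefore bounds the cut complexity. It does so for every way of choosing iterates and multipliers and of deleting cuts. Since $-Q$ is piecewise linear, this first stage has a mixed-integer linear formulation when $X$ is a polytope. For convex $X$, conjugate duality gives a second interpretation: a set of cuts is $\eps$-accurate exactly when its master bound is within $\eps$ of the optimum for every \emph{linear} cost.

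\section{Review of earlier bounds and schemes}
\label{sec:review}

\subsection{Worst-case bounds}

Birge and Louveaux~\cite{bl} bound the number of single-cut and multi-cut iterations by counting facets. Biel and Johansson~\cite{bj} extend the count to static and dynamic partitions. All of these bounds grow at least linearly in $N$.

Bounds that are independent of $N$ come from covering $X$. Forcier and Lecl\`ere~\cite{fl} use this approach for adaptive partition methods, through their relation to the L-shaped algorithm, and obtain an exponent equal to the first-stage dimension. The exponent $d/2$ for approximating a convex function by a maximum of affine functions goes back to Dudley~\cite{dudley} and to Bronshteyn and Ivanov~\cite{bi}. For convex first stages, regularized L-shaped methods have dimension-free rates; see Birge, Lu and Zhou~\cite{blz}. Those arguments rely on convexity and do not compare aggregation schemes.

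\subsection{Nested aggregation}

Trukhanov, Ntaimo and Schaefer~\cite{tns} merge blocks as the algorithm proceeds, together with their old cuts. Their final set of cuts is static in our sense. The adaptive partition method of Song and Luedtke~\cite{sl} and the adaptive cuts of Ram\'irez-Pico, Ljubi\'c and Moreno~\cite{rlm} refine a partition and use a common multiplier within each block. Hewitt, Maggioni and Spinelli~\cite{hms} pass cuts along refinement chains. These works prove convergence and report computational gains. Corollary~\ref{cor:nested} gives lower bounds for masters built from nested partitions.

\subsection{Related techniques}

Several of our tools are adapted from other areas. Splitting a cell until its mass times its size is small is due to Birman and Solomyak~\cite{bs}, and the exponent $d/(d+1)$ is characteristic of their construction. Reusing a small family of sets for many queries is the principle of range trees~\cite{bentley}. The link between small linear formulations and communication protocols is due to Yannakakis~\cite{yann}. Our dynamic lower bound is a fractional fooling-set argument, in the spirit of the partition bound of Jain and Klauck~\cite{jk}. The static upper bound applies the argument of~\cite{dudley,bi} within each block.

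\section{Multiscale cut aggregation}
\label{sec:multi}

An old cut for a scenario stays exact until two dual vertices change order. The scheme therefore groups scenarios by how close they are to such a tie, and in which directions. Scenarios far from all ties form large aggregates whose cuts can be reused over a large part of $X$. Only scenarios close to $d$ independent ties require $x$ to be located precisely in all directions.

\subsection{The scheme}

Let $E=\{\lambda-\lambda':\lambda,\lambda'\in\bar\Lambda\}$. Choose $\Delta\ge\eps$ such that $e^\top T(x-x')\le\Delta$ for all $e\in E$ and $x,x'\in X$. For a real number $z$ and an integer $\ell\ge0$, let $\pos{z}{\ell}=\lfloor 2^\ell z/\Delta\rfloor$.

\begin{definition}
A vector $e\in E$ is \emph{tied at level $\ell$} for $(s,x)$ if $\pos{e^\top h_s}{\ell}=\pos{e^\top Tx}{\ell}$. The \emph{tie space} is
\[
V_\ell(s,x)=\spn\{T^\top e : e\text{ is tied at level $\ell$ for }(s,x)\}.
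\]
\end{definition}

A tie at one level is a tie at all lower levels, so $V_0(s,x)\supseteq V_1(s,x)\supseteq\cdots$.

\begin{definition}
A \emph{chain} of level $\ell$ is a sequence $\gamma=(V_0\supseteq\dots\supseteq V_\ell)$ of subspaces spanned by subsets of $T^\top E$. Its \emph{deficiency} is $b=\sum_{k=0}^{\ell}(d-\dim V_k)$. Its \emph{weight} is
\[
\nu(\gamma)=2^{-\kappa(|\ell-L|+b)},\qquad\text{where}\quad
\kappa=\frac1{4(d+1)},\quad L=\Bigl\lceil\frac{\log_2(\Delta/\eps)}{d+1}\Bigr\rceil .
\]
\end{definition}

A chain of given level is determined by the subspaces that occur in it and by the number of occurrences of each dimension below $d$. Hence there are $O((b+1)^d)$ chains of level $\ell$ and deficiency $b$. It follows that $\sum_\gamma\nu(\gamma)\le C_0$ for a constant $C_0$ that depends only on $(W,q,T)$.

\medskip
\noindent\textbf{Multiscale}: At the iterate $x$, split the scenarios into groups according to $V_0(s,x)$. Each group $S$ has a chain $\gamma=(V_0,\dots,V_\ell)$ common to its members, initially of level $0$. Put $\tau_S=\eps\nu(\gamma)/C_0$. The group is \emph{closed} if
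\begin{equation}\label{eq:stop}
V_\ell=\{0\}\qquad\text{or}\qquad \Delta2^{-\ell}\pi(S)\le\tau_S .
\end{equation}
Otherwise it is \emph{open}, and it is split according to $V_{\ell+1}(s,x)$. Continue until all groups are closed. The closed groups are the aggregates.
\medskip

Different aggregates have different chains, so the tolerances sum to at most $\eps$.

\subsection{Complexity}

\begin{theorem}\label{thm:upper}
There is a constant $C$, depending only on $(W,q,T)$, such that the L-shaped algorithm with the \textbf{Multiscale} scheme solves every problem~\eqref{eq:sp} to tolerance $\eps$ with at most
\[
C(\Delta/\eps)^{d/(d+1)}
\]
cuts in total, and at most as many master problems. Each iteration forms at most $C\log^d(2\Delta/\eps)$ aggregates.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

The next result shows that this aggregation does not increase the order of the worst-case iteration count.

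\begin{theorem}\label{thm:iter}
The multi-cut algorithm reaches a gap of at most $\eps$ within $C(\Delta/\eps)^{d/(d+1)}$ iterations. Conversely, for every $d$ there are $(W,q,T,X)$ and $c>0$ with the following property. For all small $\eps$ there are scenarios and a cost $f$ on which every aggregation scheme, including multi-cut, needs $c\,\eps^{-d/(d+1)}$ iterations.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\subsection{Implementation aspects}

Two variations follow from the proof of Theorem~\ref{thm:upper}.

First, $\bar\Lambda$ does not have to be enumerated. The proof only uses differences of vertices that the subproblems have returned. We may therefore form $E$ and $C_0$ from the pool of vertices seen so far, including the current iteration. The pool changes at most $|\bar\Lambda|$ times, and including it in the labels only changes the constant.

Second, the $N$ master columns, noted as a drawback in~\cite{bj}, can be removed. The proof gives each group, open or closed, one of $O((\Delta/\eps)^{d/(d+1)})$ labels. Use one variable for the set of all scenarios and one for each label that occurs. For each split, require that the variable of the group equals the sum of the variables of its $O(1)$ pieces. The values $Q_S(x)$ satisfy these equations, so the master is still a relaxation. Add every cut whose label is new. The label of an aggregate determines all splits that led to it. If no label is new, all equations and cuts needed at $x_k$ are therefore present, and the gap is at most $\eps$. This master has $O((\Delta/\eps)^{d/(d+1)})$ additional rows and columns, regardless of $N$.

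\section{Optimal static and dynamic aggregation}
\label{sec:opt}

We now compare the three classes of schemes. The comparison does not need a specially constructed second stage.

\begin{definition}
A problem~\eqref{eq:sp} is a \emph{regular sampled problem} if the following hold.
\begin{enumerate}
\item $T$ has full row rank $d$, and $\Lambda\subset\mathbb R^d$ is bounded with non-empty interior.
\item $\pi_s=1/N$, and the $h_s$ are independent samples from a bounded density with compact support. The density is bounded away from zero on some closed ball $B\subseteq TX$.
\end{enumerate}
\end{definition}

Boundedness of $\Lambda$ is complete recourse. Define
\begin{equation}\label{eq:sigma}
\sigma_d=\min_{k\in\{1,\dots,d\}}\Bigl(\frac d{2k}+\frac{k-1}4\Bigr)=\sqrt{d/2}-\frac14+o(1).
\end{equation}

\begin{theorem}\label{thm:main}
For a regular sampled problem there are constants $c,C,\eps_0>0$, depending only on $(W,q,T,X)$ and the density, such that the following holds. If $\eps\le\eps_0$ and $N\ge1/\eps$, then with probability at least $1-\eps$,
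\begin{align}
c\,\eps^{-d/2}\ &\le\ R_{\rm single}(\eps)\ \le\ C\eps^{-d/2},\label{eq:single}\\
\frac{\min\{N,\eps^{-\sigma_d}\}}{\log^C(1/\eps)}\ &\le\ R_{\rm static}(\eps)\ \le\ C\log^2(1/\eps)\min\{N,\eps^{-\sigma_d}\},\label{eq:static}\\
c\,\eps^{-d/(d+1)}\ &\le\ R_{\rm dyn}(\eps)\ \le\ C\eps^{-d/(d+1)}.\label{eq:dyn}
\end{align}
The lower bounds hold for every $\eps$-accurate set of cuts of the respective type, even if it is chosen after the sample is drawn.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

The exponent $\sigma_d$ has the following origin. Suppose that the blocks are cubes of side $\delta$, with $M$ cuts each. At a given $x$, about a fraction $\delta^j$ of the blocks lie near $j$ independent ties. Such a block is curved in $j$ directions, and its cuts leave an error of about $\delta M^{-2/j}$. We therefore need $\delta^{j+1}M^{-2/j}\le\eps$ for all $j$, at a cost of $\delta^{-d}M$ cuts. A static scheme must serve all $j$ with one value of $\delta$, and the best compromise gives~\eqref{eq:sigma}. The main work in the proof is to show that blocks of no other shape do better.

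The gain of dynamic aggregation requires aggregates that cross each other.

\begin{corollary}\label{cor:nested}
On the event of Theorem~\ref{thm:main}, consider an $\eps$-accurate set of cuts.
\begin{enumerate}
\item If any two of its aggregates are nested or disjoint, then it has at least $\min\{N,\eps^{-\sigma_d}\}^{1/2}/\log^C(1/\eps)$ cuts.
\item If each cut uses one common multiplier, and each aggregate is a union of blocks of a given partition, then this partition has at least $\min\{N,\eps^{-d/2}\}/\log^C(1/\eps)$ blocks.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

Finally, the assumption that $T$ is the same in all scenarios cannot be dropped from Theorem~\ref{thm:upper}.

\begin{proposition}\label{prop:randomT}
For every $d$ and all small $\eps$ there are equally likely scenarios $Q_s(x)=\max\{0,a_s^\top x-b_s\}$, with $a_s\in[0,1]^d$ and $b_s\in[0,d]$, for which every $\eps$-accurate set of cuts on $X=[0,1]^d$ has $\Omega(\eps^{-d/2})$ members.
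\end{proposition}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\section{Discussion and conclusion}
\label{sec:disc}

\subsection{Discussion}

The heuristics of~\cite{bj} aggregate cuts that are similar at the current iterate. The \textbf{Multiscale} scheme instead aggregates scenarios whose cuts stay accurate on the same region. Their multipliers may be very different. It also rounds the regions to a dyadic grid, so that exactly the same aggregates return in later iterations. The master can then assemble a full partition from cuts that were generated at different times.

The results have three limitations. The constants depend on the combinatorics and conditioning of $\Lambda$ and $T$, and can be exponentially large or worse in the size of the second stage. We make no claim about running times and report no experiments.

The lower bounds are worst-case over the first-stage cost. They are relevant to non-convex and mixed-integer first stages, and to pools of cuts that must serve all linear costs. They do not say that one linear program needs many cuts, since $Q$ then only has to be approximated near a minimizer. Theorem~\ref{thm:upper} applies in all of these cases.

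Finally, we treat only random right-hand sides. Proposition~\ref{prop:randomT} shows that some restriction of this kind is necessary. We have not determined the exponents when only part of $T$, or $q$, is random.

\subsection{Conclusion}

For a fixed recourse structure with random right-hand side, dynamic aggregation attains the worst-case iteration count of the multi-cut algorithm with a total number of cuts of the same order (Theorems~\ref{thm:upper} and~\ref{thm:iter}). This number is $o(1/\eps)$ in every dimension and does not depend on the number of scenarios. On regular sampled problems it is optimal, whereas static and nested aggregation have exponents that grow without bound (Theorem~\ref{thm:main} and Corollary~\ref{cor:nested}).

\appendix

\section{Proofs}
\label{app:proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. They have only the dependencies allowed in the statement being proved. We write $|\cdot|$ for cardinality and for volume in the relevant dimension.

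\subsection{The multiscale scheme}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $V_{-1}$ be the range of $T^\top$. For a chain $\gamma$ of level $\ell$ and $x\in X$, let $S(\gamma,x)$ be the set of $s$ with $(V_0(s,x),\dots,V_\ell(s,x))=\gamma$. Every group has this form. Its \emph{label} consists of $\gamma$ and the numbers
\[
\pos{e^\top Tx}{k}\qquad\text{for } 0\le k\le\ell \text{ and } e\in E \text{ with } T^\top e\in V_{k-1}.
\]

\emph{Step 1: the label determines the set.} Let $(\gamma,x)$ and $(\gamma,x')$ have the same label, and let $s\in S(\gamma,x)$. We show by induction that $V_k(s,x')=V_k$. If $e$ is tied at level $k$ for $(s,x)$ or $(s,x')$, then either $k=0$ or it is tied at level $k-1$ for the same pair. In both cases $T^\top e\in V_{k-1}$, so $\pos{e^\top Tx}{k}=\pos{e^\top Tx'}{k}$. The two pairs thus have the same ties at level $k$. By symmetry, $S(\gamma,x)=S(\gamma,x')$.

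\emph{Step 2: cuts can be reused.} In the same situation, let $\lambda$ and $\lambda'$ be any optimal vertices for $s$ at $x$ and at $x'$, and put $e=\lambda-\lambda'$. Optimality gives
\[
e^\top Tx\ \le\ e^\top h_s\ \le\ e^\top Tx'.
\]
If $T^\top e\in V_{k-1}$, the outer numbers lie in the same dyadic interval of level $k$. Then so does the middle one, and $T^\top e\in V_k$. By induction this applies to all $k\le\ell$. Hence
\[
Q_s(x)-\lambda'^\top(h_s-Tx)=e^\top(h_s-Tx)\le e^\top T(x'-x)\le\Delta2^{-\ell},
\]
and the left side is zero if $V_\ell=\{0\}$. By~\eqref{eq:stop}, the labels of closed groups have the properties required in Lemma~\ref{lem:label}. It remains to count them.

\emph{Step 3: labels with a given chain.} Fix $\gamma$, of level $\ell$ and deficiency $b$. Call $e_1,\dots,e_p\in E$, with levels $\ell_i\in\{0,\dots,\ell\}$, an \emph{adapted basis} if $\{T^\top e_i:\ell_i\ge k\}$ is a basis of $V_k$ for each $k\ge0$. The levels are determined by the vectors, so there are at most $C$ adapted bases.

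We claim that the numbers $\pos{e_i^\top Tx}{\ell_i}$ determine the label up to $C$ possibilities. If $T^\top e\notin V_0$, the label records only $\pos{e^\top Tx}{0}$, which takes at most two values on $X$. Otherwise let $k$ be maximal with $T^\top e\in V_k$. Then $T^\top e$ is a combination of the $T^\top e_i$ with $\ell_i\ge k$, and the coefficients are bounded because $E$ is finite. This confines $e^\top Tx$ to an interval of length $C\Delta2^{-k}$. The label records its position only up to level $k+1$, and the finest recorded position determines the others. The claim follows.

Each $\pos{e_i^\top Tx}{\ell_i}$ takes at most $2^{\ell_i+1}$ values on $X$, and $\sum_i(\ell_i+1)=\sum_{k=0}^\ell\dim V_k=d(\ell+1)-b$. So there are at most $C2^{d\ell-b}$ labels with chain $\gamma$.

If $s\in S(\gamma,x)$, we can choose an adapted basis in which $e_i$ is tied at level $\ell_i$ for $(s,x)$. The numbers $\pos{e_i^\top Tx}{\ell_i}=\pos{e_i^\top h_s}{\ell_i}$ are then determined by $s$ and the basis. Thus each scenario belongs to the sets of at most $C$ labels with chain $\gamma$. An open group satisfies
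\begin{equation}\label{eq:open}
\pi(S)>2^{\ell-(d+1)L}\nu(\gamma)/C_0 .
\end{equation}
With $u=\ell-L$, the number of labels of open groups with chain $\gamma$ is therefore at most
\begin{equation}\label{eq:count}
C2^{dL}\min\bigl\{2^{du-b},\ 2^{-u+\kappa(|u|+b)}\bigr\}.
\end{equation}

\emph{Step 4: summation.} For $u\le0$ the minimum in~\eqref{eq:count} is at most $2^{-d|u|-b}$. For $u>0$ it is at most the geometric mean of the two terms with weights $2\kappa$ and $1-2\kappa$, hence at most $2^{-(1/2-\kappa)u-\kappa b}$. There are $O((b+1)^d)$ chains for each pair $(u,b)$. Summing over $u$ and $b$ gives at most $C2^{dL}$ labels of open groups.

There are at most $C$ labels of level $0$. Any other label of a group extends the label of an open group by one subspace and at most one bit for each $e\in E$. The total number of labels is thus at most $C2^{dL}\le C(\Delta/\eps)^{d/(d+1)}$.

Finally, $b\le d(\ell+1)$ gives $\nu(\gamma)\ge2^{-(\ell+L+1)/4}$. Since $\pi(S)\le1$, inequality~\eqref{eq:open} forces $\ell\le C(L+1)$, so the splitting ends. The chain of an aggregate contains $\{0\}$ at most once. It is determined by its subspaces and the number of occurrences of each dimension $1,\dots,d$. Hence an iteration has at most $C(L+1)^d$ aggregates.
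\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iter}]
After an iteration at $x'$, the multi-cut master contains, for every $s$, the cut of a vertex that is optimal at $x'$. Compute the \textbf{Multiscale} labels at each iterate, for the analysis only. If all labels of aggregates at $x_k$ have occurred before, Steps 1 and 2 show that $Q(x_k)-\sum_s\theta^k_s\le\eps$. This proves the upper bound.

For the lower bound, let $X=[0,1]^d$. Let $\xi_1,\dots,\xi_N$ be the centres of its $N=n^d$ subcubes of side $1/n$, with equal probabilities. Put $r=1/(4n)$ and
\[
Q_s(x)=\min\{y\ge0: y\ge r,\ y\ge\pm(\xi_{s,i}-x_i)\text{ for all }i\}=\max\{r,\norm{\xi_s-x}_\infty\}.
\]
After adding slack variables, this has the form~\eqref{eq:sp} with $(W,q,T)$ independent of $n$. Suppose that no iterate satisfies $\norm{\xi_s-x_k}_\infty\le r$. Then every multiplier generated for $s$ gives the value $0$ at $x=\xi_s$, so $\check Q(\xi_s)\le Q(\xi_s)-r/N$. The $N$ cubes of radius $r$ are disjoint. For $f=-Q$ and $\eps<r/N=n^{-(d+1)}/4$, at least $n^d$ iterates are therefore needed.
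\end{proof}

\subsection{Preliminaries for the remaining proofs}
\label{app:prelim}

Write $\loss_s(x,\lambda)=Q_s(x)-\lambda^\top(h_s-Tx)\ge0$. Consider cuts $r=1,\dots,R$ with aggregates $S_r$ and multipliers $\lambda_{rs}$. If $\check Q(x)$ is finite, linear programming duality gives weights $\alpha_r=\alpha_r(x)\in[0,1]$ with
\begin{equation}\label{eq:dual}
\sum_{r:\,s\in S_r}\alpha_r=1\quad\text{for all }s,\qquad
Q(x)-\check Q(x)=\sum_r\alpha_r\sum_{s\in S_r}\pi_s\loss_s(x,\lambda_{rs}).
\end{equation}

Now consider a regular sampled problem. Cuts depend on $x$ only through $Tx$. We translate $h_s$ and $Tx$ so that $B$ is centred at the origin, and rename $-Tx$ as $x$. Then $B\subseteq X\subset\mathbb R^d$ and
\[
Q_s(x)=\varphi(h_s+x),\qquad\varphi(z)=\max_{\lambda\in\Lambda}\lambda^\top z .
\]
Let $\mathcal U$ contain one unit vector for each edge direction of $\Lambda$. Let $\rho$ be the small constant of Lemma~\ref{lem:block}, and put $S_0=\{s:\norm{h_s}<\rho\}$ and $t=\log(1/\eps)$. From now on, a \emph{dyadic interval} is a half-open interval obtained by repeatedly halving $[-\rho,\rho)$. We always take $\eps$ sufficiently small.

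With probability at least $1-\eps$ the sample has the following two properties, which we assume from now on.
\begin{enumerate}
\item[(P1)] Let $e_1,\dots,e_d\in\mathcal U$ be a basis, and let $U_i$ be a union of $n_i\ge1$ dyadic intervals of length at least $\eps^{d+1}$. Then
\[
\bigl|\{s:e_i^\top h_s\in U_i\text{ for all }i\}\bigr|\le C\Bigl(N\prod_i|U_i|+t\sum_in_i\Bigr).
\]
\item[(P2)] In a fixed family of $O(\eps^{-d})$ sets, each set of probability $p$ contains a fraction between $p/2-t^2/N$ and $2p+t^2/N$ of the sample.
\end{enumerate}
The count in (P1) is a binomial variable $Y$ with mean at most $CN\prod_i|U_i|$, and $\Pr(Y\ge y)\le2^{-y}$ for $y\ge6\,\mathbb EY$. There are at most $(C\eps^{-d-1})^n$ choices with $\sum_in_i=n$, so a union bound proves (P1). Property (P2) follows from Bernstein's inequality, with failure probability $2e^{-ct^2}$ for each set. We apply it to the ball of radius $\rho$, which gives $|S_0|\ge cN$, and to the deterministic cubes and balls introduced below.

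We will use the function
\[
\Phi(a)=ad+\max_{j\in\{0,\dots,d\}}\frac j2\bigl(1-a(j+1)\bigr),\qquad a\ge0 .
\]
The terms for $j$ and $j-1$ differ by $1/2-aj$. So $\Phi$ is convex and piecewise linear, with breakpoints $a=1/(2k)$ for $k=1,\dots,d$. Its first slope is $d(1-d)/2\le0$ and its last slope is $d$. Since $\Phi(1/(2k))=d/(2k)+(k-1)/4$, we have $\min\Phi=\sigma_d$.

\subsection{The upper bounds in Theorem~\ref{thm:main}}

The upper bound in~\eqref{eq:dyn} is Theorem~\ref{thm:upper}. For the other two we use the following fact. If a convex function $F$ has subgradients $g$ at $x$ and $g'$ at $x'$, then
\begin{equation}\label{eq:mono}
F(x)-F(x')-g'^\top(x-x')\le(g-g')^\top(x-x').
\end{equation}

\emph{Single cuts.} Let $g$ be the average of the multipliers at $x$. Take as label the cell containing $x+g$ in a grid with cells of diameter $\sqrt\eps$. There are $O(\eps^{-d/2})$ labels. For equal labels, the right side of~\eqref{eq:mono} is at most $\norm{x-x'+g-g'}^2/4\le\eps$. Lemma~\ref{lem:label} applies.

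\emph{Static schemes.} Singleton blocks need at most $|\bar\Lambda|N$ cuts. Let $a$ minimize $\Phi$, with $a=1/(2k)$, and put $\delta=\eps^a$. If $\delta^d<t^2/N$, then $N\le t^2\eps^{-\sigma_d}$ and we are done. Otherwise take as blocks the scenarios in each cube of a grid of side $\delta$. There are $O(\delta^{-d})$ blocks, each of probability $O(\delta^d)$ by (P2).

Consider a block $S$ whose cube has centre $p$, and put $z=p+x$. Let $I$ be the set of vertices that attain $\varphi$ at some point within distance $\delta\sqrt d$ of $z$. Let $V=\spn(I-I)$, let $j=\dim V$, and let $\Pi$ be the orthogonal projection onto $V$. For $v,v'\in I$ we have $|(v-v')^\top z|\le C\delta$, so $\norm{\Pi z}\le C\delta$. The average $g$ of the multipliers of $S$ lies in the convex hull of $I$.

Let $m_j=\lceil K(\delta^{j+1}/\eps)^{1/2}\rceil$ for a constant $K$. The label of $S$ consists of $S$, $I$, and the cell containing $\Pi(z+\delta g)$ in a grid of $V$ with cells of diameter at most $\delta/m_j$. For equal labels we have $g-g'\in V$, and therefore
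\[
(g-g')^\top(x-x')\le\frac{\norm{\Pi(z-z')+\delta(g-g')}^2}{4\delta}\le\frac{\delta}{m_j^2}.
\]
By~\eqref{eq:mono} we may take $\tau_S=\pi(S)\delta/m_j^2$.

For a given $x$, the centres of the blocks with $\dim V=j$ lie in a bounded set, within distance $C\delta$ of boundedly many affine subspaces of codimension $j$. These blocks have total probability $O(\delta^j)$. So the tolerances sum to at most $C\sum_j\delta^{j+1}/m_j^2$, which is at most $\eps$ for large $K$. The number of labels is at most $C\delta^{-d}\sum_{j=0}^dm_j^j\le C\eps^{-\Phi(a)}=C\eps^{-\sigma_d}$. \qed

\subsection{The dynamic lower bound in Theorem~\ref{thm:main}}

Fix a vertex $v$ of $\Lambda$. Choose $z_0$ such that $(v-v')^\top z\ge1$ for all other vertices $v'$ and all $z$ with $\norm{z-z_0}\le1$. Let $\Lambda$ contain the ball of radius $r_0$ about $\lambda_0$, and put $u=v-\lambda_0$. Then
\begin{equation}\label{eq:pointed}
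\varphi(z)-v^\top z\ge r_0\norm z-u^\top z\qquad\text{for all }z.
\end{equation}
Let $c_1>0$ be such that every ball of radius $\delta$ inside $B$ has probability at least $4c_1\delta^d$, and take $\delta=(2\eps/c_1)^{1/(d+1)}$. For a large constant $K>2$, choose $n\ge c\delta^{-d}$ points $p_i\in\frac12B$ with mutual distances at least $K\delta$. Number them so that $u^\top p_1\le\dots\le u^\top p_n$. Put
\[
G_i=\{s:\norm{h_s-p_i}\le\delta\},\qquad x_i=\delta z_0-p_i\in B .
\]
The sets $G_i$ are disjoint. Since $N\ge1/\eps$, property (P2) gives $c_1\delta^d\le\pi(G_i)\le C\delta^d$.

Take an $\eps$-accurate set of $R$ cuts. Write each $\lambda_{rs}$ as a convex combination of vertices, and let $\beta_{rs}$ be the coefficient of $v$. For $s\in G_i$, the choice of $z_0$ gives $\loss_s(x_i,\lambda_{rs})\ge\delta(1-\beta_{rs})$. For $s\in G_j$ with $j<i$, we have $h_s+x_i=p_j-p_i+O(\delta)$, with a constant independent of $K$. For large $K$, inequality~\eqref{eq:pointed} then gives $\loss_s(x_i,\lambda_{rs})\ge\delta\beta_{rs}$.

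Put $b_{ri}=\sum_{s\in S_r\cap G_i}\pi_s\beta_{rs}\le C\delta^d$. By~\eqref{eq:dual} at $x_i$,
\[
\frac\eps\delta\ \ge\ \pi(G_i)-\sum_r\alpha_r\Bigl(b_{ri}-\sum_{j<i}b_{rj}\Bigr)
\ \ge\ c_1\delta^d-\sum_r\Bigl(b_{ri}-\max_{j<i}b_{rj}\Bigr)_+ ,
\]
where an empty maximum is zero. For fixed $r$, the last terms sum over $i$ to $\max_ib_{ri}$. Since $\eps/\delta=c_1\delta^d/2$, summing over $i$ gives $CR\delta^d\ge nc_1\delta^d/2$. Hence $R\ge cn\ge c\eps^{-d/(d+1)}$. \qed

\subsection{The single-cut and static lower bounds in Theorem~\ref{thm:main}}

These proofs use the integrated error $\mathcal I$, the numbers $\omega_\Gamma$, and the two lemmas of Appendix~\ref{app:geom}. Take a static $\eps$-accurate set of $R$ cuts. Intersect its blocks with $S_0$, and for a resulting non-empty set $S$ let $M_S\ge1$ be the number of cuts of its block. The model is a sum over the blocks and all losses are non-negative, so
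\begin{equation}\label{eq:integrated}
\sum_S\pi(S)\,\mathcal I(S)\le\eps|B|.
\end{equation}

\emph{Single cuts.} Here $S=S_0$. Let $w_e=w=K\sqrt\eps$ for all $e\in\mathcal U$, where $K\ge1$. By (P1), an interval of length $w$ contains at most a fraction $C(w+t/N)\le Cw$ of the numbers $e^\top h_s$, $s\in S_0$. Apply Lemma~\ref{lem:block} with $\Gamma=\Lambda$ and $\eta=Cw^2$. If $R\le cw^{-d}$, it gives $\mathcal I(S_0)\ge cw^2=cK^2\eps$, with constants independent of $K$. For large $K$ this contradicts~\eqref{eq:integrated}. So $R\ge c\eps^{-d/2}$.

\emph{Static cuts.} Put $P=t^{|\mathcal U|+1}$. Since $\sigma_d\le d/2$, we may assume
\begin{equation}\label{eq:small}
R\le\min\{\eps^{-d/2},N/P^6\}.
\end{equation}
The sets with $|S|/M_S<|S_0|/(2R)$ together contain less than half of $S_0$. By~\eqref{eq:integrated}, there is therefore a set $S$ such that, with $\mu=\pi(S)$ and $M=M_S$,
\begin{equation}\label{eq:good}
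R\ge cM/\mu\qquad\text{and}\qquad\mathcal I(S)\le C\eps .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\mathcal I(S)\ge cP^{-d-5}\mu^{(j+1)/d}M^{-2/j},\qquad j=1,\dots,d .
\end{equation}

Fix $j$ and put $\eta=\mu^{1/d}M^{-2/j}P^{-4}$. Since $\mu\ge c/R$ and $M\le R$, we have $2\eps^{d+1}\le\eta<\rho$. For $e\in\mathcal U$ and an interval $J$, let $p_e(J)$ be the fraction of $s\in S$ with $e^\top h_s\in J$. For $s\in S$, let $w_e(s)$ be the length of the longest dyadic interval $J$ that contains $e^\top h_s$ and satisfies $|J|p_e(J)\le\eta$. This interval is not $[-\rho,\rho)$, and its parent violates the inequality. Hence $\eta/2<w_e(s)\le\rho$.

The vector $(w_e(s))_{e\in\mathcal U}$ takes at most $(Ct)^{|\mathcal U|}\le P$ values. So it equals a fixed vector $(w_e)$ on a set $S'\subseteq S$ with $|S'|\ge|S|/P$. This set has three properties.
\begin{enumerate}
\item[(a)] $\mathcal I(S)\ge\mathcal I(S')/P$.
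\item[(b)] $S'$ satisfies the spreading hypothesis of Lemma~\ref{lem:block} with $\eta'=2P\eta$ in place of $\eta$. Indeed, an interval of length $w_e$ meets at most two dyadic intervals of that length.
\item[(c)] The numbers $e^\top h_s$, $s\in S'$, are covered by at most $2w_e/\eta$ dyadic intervals of length $2w_e$. Indeed, each parent interval has $p_e>\eta/(2w_e)$.
\end{enumerate}

Suppose first that $w_e\ge P^2M\eta$ for some $e$. Then $w_e/\eta'\ge PM/2$, so Lemma~\ref{lem:block} applies to an edge with direction $e$. It gives
\[
\mathcal I(S')\ge cw_e^2\ge cP^{-4}\mu^{2/d}M^{2-4/j}\ge cP^{-4}\mu^{(j+1)/d}M^{-2/j},
\]
and~\eqref{eq:claim} follows from (a).

Suppose instead that $w_e<P^2M\eta$ for all $e$. For every basis $e_1,\dots,e_d\in\mathcal U$, properties (P1) and (c) give
\[
|S'|\le CN\prod_i\frac{w_{e_i}^2}{\eta}+CP^3M .
\]
By~\eqref{eq:small} and~\eqref{eq:good}, $|S'|\ge\mu N/P\ge cP^5M$, so the last term is at most $|S'|/2$. Hence $\omega_\Lambda^2\ge c\eta^d\mu/P$. Lemma~\ref{lem:face} gives a face $\Gamma$ of dimension $j$ with $\omega_\Gamma^2\ge c\eta^j\mu^{j/d}/P$. Then
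\[
\omega_\Gamma/\eta'^{\,j}\ge c\mu^{j/(2d)}\eta^{-j/2}P^{-j-1/2}=cMP^{j-1/2},
\]
so Lemma~\ref{lem:block} applies to $\Gamma$. It gives
\[
\mathcal I(S')\ge c\,\omega_\Gamma^2\,\eta'^{\,1-j}\ge cP^{-j}\eta\mu^{j/d}=cP^{-j-4}\mu^{(j+1)/d}M^{-2/j}.
\]
This proves~\eqref{eq:claim} in the second case as well.

Put $\eps'=\eps P^{d+6}<1$. From~\eqref{eq:good} and~\eqref{eq:claim},
\begin{equation}\label{eq:final}
M\ge\bigl(\mu^{(j+1)/d}/\eps'\bigr)^{j/2},\qquad j=0,\dots,d,
\end{equation}
where the case $j=0$ is trivial. Write $\mu=(\eps')^{ad}$ with $a\ge0$. Then $R\ge cM/\mu\ge c(\eps')^{-\Phi(a)}\ge c(\eps')^{-\sigma_d}$. This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Nested aggregation and random technology}

\begin{proof}[Proof of Corollary~\ref{cor:nested}]
For the first part, let there be $R$ cuts. Every scenario lies in some aggregate, since the model is finite. Group the scenarios by the smallest aggregate that contains them. This gives at most $R$ blocks, and each aggregate is a union of blocks. Splitting every cut along the blocks gives a static set of at most $R^2$ cuts that implies the original ones. Now apply~\eqref{eq:static}.

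For the second part, let there be $A$ blocks. All cuts are implied by the static set that has one cut for each block and each common multiplier in $\bar\Lambda$. This set has $R=|\bar\Lambda|A$ cuts. If~\eqref{eq:small} fails, we are done. Otherwise~\eqref{eq:final} with $j=1$ and $M=|\bar\Lambda|$ gives $\mu\le C(\eps')^{d/2}$, and~\eqref{eq:good} gives $R\ge c(\eps')^{-d/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:randomT}]
Let $n=\lfloor(32\pi^2d\eps)^{-1/2}\rfloor$ and $G=\{0,\dots,n-1\}^d$. The scenarios are the pairs $s=(g,m)$ with $g\in G$ and $1\le m\le dn^2$. Put $a_s=g/n$ and $b_s=(m-\frac12)/n^2$. The multipliers lie in $[0,1]$, and~\eqref{eq:dual} remains valid when $T$ depends on $s$.

Take an $\eps$-accurate set of $R$ cuts. For $k\in G$, put $u_{ks}=\sum_{r:\,s\in S_r}\alpha_r(k/n)\lambda_{rs}\in[0,1]$. The matrix $(u_{ks})$ has rank at most $R$. For fixed $k$ and $g$, let
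\[
\delta_m=\bigl|u_{k,(g,m)}-\mathbf 1[m\le g^\top k]\bigr|,\qquad D_{kg}=\sum_m\delta_m .
\]
The weighted loss of scenario $(g,m)$ at $k/n$ is $\delta_m|g^\top k-m+\frac12|/n^2$. Each $\delta_m$ is at most one, and each of the distances $\frac12,\frac32,\dots$ occurs at most twice. These losses therefore sum over $m$ to at least $D_{kg}^2/(4n^2)$. By~\eqref{eq:dual}, the mean of $D_{kg}^2$ over $g$ is at most $4dn^4\eps$.

Let $\zeta=\exp(2\pi\mathrm i/n)$. Then
\[
\zeta^{g^\top k}=1+\sum_m(\zeta^m-\zeta^{m-1})\,\mathbf 1[m\le g^\top k].
\]
Replacing the indicators by $u_{k,(g,m)}$ gives a matrix of rank at most $R+1$. Its entries differ from $\zeta^{g^\top k}$ by at most $2\pi D_{kg}/n$, so the mean squared difference is at most $16\pi^2dn^2\eps\le\frac12$. The Fourier matrix $(\zeta^{g^\top k})$ has entries of modulus one and $n^d$ equal singular values. The Eckart--Young theorem now gives $R+1\ge n^d/2$.
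\end{proof}

\section{Approximation error of a single block}
\label{app:geom}

We use the normalization of Appendix~\ref{app:prelim}. Given a set $S$ of scenarios and $M$ families of multipliers $\lambda_{rs}\in\Lambda$, define the integrated error
\[
\mathcal I(S)=\int_B\ \min_{1\le r\le M}\ \frac1{|S|}\sum_{s\in S}\loss_s(x,\lambda_{rs})\,dx .
\]
For a face $\Gamma$ of $\Lambda$ of dimension $j\ge1$, possibly $\Lambda$ itself, let $\mathcal U_\Gamma\subseteq\mathcal U$ be its edge directions. They span $V_\Gamma=\spn(\Gamma-\Gamma)$. Given positive widths $(w_e)_{e\in\mathcal U}$, put
\[
\omega_\Gamma=\min\Bigl\{\prod_{i=1}^jw_{e_i}: e_1,\dots,e_j\in\mathcal U_\Gamma\text{ is a basis of }V_\Gamma\Bigr\}.
\]
Call such a basis \emph{dominant} if it maximizes the volume spanned by the vectors $e_i/w_{e_i}$. By Cramer's rule, each $e/w_e$ with $e\in\mathcal U_\Gamma$ is then a combination of the $e_i/w_{e_i}$ with coefficients in $[-1,1]$.

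\begin{lemma}\label{lem:face}
For all positive widths and each $j\in\{1,\dots,d\}$, there is a face $\Gamma$ of dimension $j$ with $\omega_\Gamma\ge c\,\omega_\Lambda^{j/d}$. The constant depends only on $\Lambda$.
\end{lemma}
\begin{proof}
Take a dominant basis for $\Lambda$, and let the linear map $A$ send $e_i/w_{e_i}$ to the $i$th unit vector. Then $|\det A|\ge\omega_\Lambda$ and $\norm{Ae}\le\sqrt d\,w_e$ for all $e\in\mathcal U$. In particular, $|A\Lambda|\ge c\omega_\Lambda$.

By the isoperimetric inequality, a polytope of dimension $k\ge2$ and volume $v$ with boundedly many facets has a facet of volume at least $cv^{(k-1)/k}$. Applying this repeatedly gives a face $\Gamma$ of dimension $j$ with $|A\Gamma|\ge c\omega_\Lambda^{j/d}$. On the other hand, Hadamard's inequality shows that $A$ multiplies volumes in $V_\Gamma$ by at most $C\prod_iw_{e_i}$, for every basis of $V_\Gamma$ from $\mathcal U_\Gamma$. Hence $|A\Gamma|\le C\omega_\Gamma$.
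\end{proof}

\begin{lemma}\label{lem:block}
There are $\rho,c>0$, depending only on $\Lambda$ and $B$, with $\rho$ less than the radius of $B$, such that the following holds. Let $S$ be a non-empty set of scenarios with $\norm{h_s}<\rho$, let $\eta>0$, and let $0<w_e\le\rho$. Suppose that $S$ is spread out in the following sense: for each $e\in\mathcal U$, every interval of length $w_e$ contains at most a fraction $\eta/w_e$ of the numbers $e^\top h_s$, $s\in S$. If $\Gamma$ is a face of dimension $j\ge1$ and $M\le c\,\omega_\Gamma/\eta^j$, then
\[
\mathcal I(S)\ge c\,\omega_\Gamma^2\,\eta^{1-j}.
\]
\end{lemma}
\begin{proof}
Write $V=V_\Gamma$ and $\omega=\omega_\Gamma$. Take a dominant basis for $\Gamma$ and put
\[
Z=\{z\in V:|e_i^\top z|\le w_{e_i}/j,\ i=1,\dots,j\}.
\]
Then $|e^\top z|\le w_e$ for all $z\in Z$ and $e\in\mathcal U_\Gamma$. The parallelepiped $Z$ has diameter at most $C\rho$ and volume at least $c\omega$. Its polar $Z^\circ$ in $V$ has volume at most $C/\omega$.

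\emph{Step 1: reduction to $V$.} Fix $\bar\lambda$ in the relative interior of $\Gamma$, and define
\[
\psi(z)=\max_{\lambda\in\Gamma}(\lambda-\bar\lambda)^\top z,\qquad
F(x)=\frac1{|S|}\sum_{s\in S}\psi(h_s+x),\quad x\in V .
\]
Let $\Gamma-\bar\lambda$ contain the ball of radius $2r_1$ about the origin in $V$, and let $Y$ be the concentric ball of radius $r_1$. For $y\in Y$ we have $F(x)-y^\top x\ge r_1\norm x-2r_1\rho$, while $F(0)\le C\rho$. So there is a point $x_y\in V$ with $y\in\partial F(x_y)$ and $\norm{x_y}\le C\rho$. All sets $x_y+2Z$ lie in a ball $D\subset V$ of radius $C_1\rho$ about the origin, where $C_1$ depends only on $\Lambda$.

Choose $z_\Gamma\in\frac12B$ such that $\Gamma$ is the set of maximizers of $\lambda^\top z_\Gamma$ over $\Lambda$. Then $z_\Gamma\perp V$, and $\varphi(z)=\psi(z)+\bar\lambda^\top z$ near $z_\Gamma$. Choose $\rho$ so small that, for every face, the ball of radius $(C_1+2)\rho$ about $z_\Gamma$ lies in this neighbourhood and in $B$.

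Fix $\xi\perp V$ with $\norm{\xi-z_\Gamma}\le\rho$. For $x\in D$, the average loss of family $r$ at $\xi+x$ equals $F(x)-H_r(x)$, where $H_r$ is affine and $H_r\le F$ on $D$. It suffices to prove
\begin{equation}\label{eq:slice}
\int_D\min_r(F-H_r)\,dx\ge c\,\omega^2\eta^{1-j}
\end{equation}
and then, if $j<d$, to integrate over $\xi$.

\emph{Step 2: $F$ is nearly affine on translates of $2Z$.} We show that
\begin{equation}\label{eq:flat}
F(x+z)\le F(x)+y^\top z+C\eta\qquad\text{for all }x\in V,\ y\in\partial F(x),\ z\in2Z.
\end{equation}
Fix $s$. Let $v'$ and $v$ be vertices of $\Gamma$ that attain $\psi$ at $h_s+x$ and at $h_s+x+z$. Then
\[
\psi(h_s+x+z)-\psi(h_s+x)-(v'-\bar\lambda)^\top z=(v-v')^\top(h_s+x+z)\le(v-v')^\top z .
\]
The faces of $\Gamma$ that are optimal somewhere on the segment from $h_s+x$ to $h_s+x+z$ form a finite sequence in which consecutive faces intersect. Their edges therefore contain a simple path from $v'$ to $v$. The direction $e$ of each edge on this path is orthogonal to a point of the segment, so $|e^\top(h_s+x)|\le|e^\top z|\le2w_e$. Summing along the path gives
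\[
(v-v')^\top z\le C\sum_{e\in\mathcal U_\Gamma}w_e\,\mathbf 1\bigl[|e^\top(h_s+x)|\le2w_e\bigr].
\]
By the spreading hypothesis, the average of the right side over $s\in S$ is at most $C\eta$. Every $y\in\partial F(x)$ is an average over $s$ of convex combinations of such vectors $v'-\bar\lambda$. This proves~\eqref{eq:flat}.

\emph{Step 3: a small error forces a nearby slope.} Let $H$ be affine with slope $g\in V$, and let $H\le F$ on $D$. Let $y\in Y$. We show that, for a constant $C_2$,
\begin{equation}\label{eq:slope}
F(x)-H(x)\le\eta\ \text{ for some }x\in x_y+Z\quad\Longrightarrow\quad g-y\in C_2\eta Z^\circ .
\end{equation}
For $z\in Z$, inequality~\eqref{eq:flat} at $x_y$ and convexity give
\[
H(x)+g^\top z\le F(x+z)\le F(x_y)+y^\top(x+z-x_y)+C\eta\le F(x)+y^\top z+C\eta .
\]
Hence $(g-y)^\top z\le(C+1)\eta$, which proves~\eqref{eq:slope}.

\emph{Step 4: volumes.} Let $g_r$ be the slope of $H_r$. Remove the sets $g_r+C_2\eta Z^\circ$ from $Y$, and call the remainder $Y'$. The removed volume is at most $CM\eta^j/\omega$. This is at most $|Y|/2$ when the constant in the lemma is small. By~\eqref{eq:slope} and the symmetry of $Z^\circ$, we have $\min_r(F-H_r)>\eta$ on $x_y+Z$ for every $y\in Y'$.

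Choose a maximal family $y_1,\dots,y_n\in Y'$ such that the sets $x_{y_i}+\frac12Z$ are disjoint. For every $y\in Y'$ there is then an $i$ with $x_y\in x_{y_i}+Z$. Apply~\eqref{eq:slope} to $y_i$ and to the tangent of $F$ at $x_y$ with slope $y$. This gives $y\in y_i+C_2\eta Z^\circ$. These $n$ sets cover $Y'$, so $n\ge c\omega/\eta^j$. The integral in~\eqref{eq:slice} is thus at least $n\,\eta\,|\tfrac12Z|\ge c\omega^2\eta^{1-j}$.
\end{proof}

\end{document}
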